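# Sensor Selection Based on the Volume Ratio: Approximating the Information Loss Below Factor Two

Claude

*Autonomous unpublished manuscript*

***Abstract*—A selection of $k$ out of $N$ scalar linear sensors with independent Gaussian noise retains a fraction of the determinant of the full $n\times n$ Fisher information matrix. This fraction is the volume ratio, and we call its negative logarithm the information loss. Existing guarantees for the loss are additive, or depend on a regularizer or on conditioning. For rational measurement matrices of full column rank and every budget $n\le k\le N$, we give a randomized polynomial-time algorithm whose loss is at most $2-\delta_0$ times the minimum, where $\delta_0>0$ is absolute. Standard convex relaxations cannot certify any factor below 2. The constant $\delta_0$ is very small, and this algorithm is of theoretical interest only. A deterministic algorithm attains the factor $(k+1)/(k+1-n)$, and the order $1+O(n/k)$ is optimal unless P = NP. Finally, at $k=n$ the whitened greedy algorithm is within a factor 8.2. Its factor is unbounded without whitening, and also at $k=2n-1$.**

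***Index Terms*—Sensor selection, volume ratio, D-optimal design, approximation algorithm, determinantal point process.**

## I. Introduction

A sensor network that can activate only $k$ of its $N$ sensors gives up some of its information. Liu, Hua, Xu, Leus and Wang [1] measure what is kept by the volume ratio, which divides the determinant of the selected Fisher information matrix (FIM) by that of the full FIM. Its logarithm does not depend on units or coordinates, and it vanishes when nothing is lost. It is therefore meaningful to ask for a selection that loses at most a fixed multiple of what the best selection loses. This article studies how small that multiple can be made.

### A. Related Prior Works

Convex relaxation [2] and greedy selection [3], [4] are the standard approaches. The `Ratio` algorithm of [1] whitens the measurement vectors by the full FIM before selecting greedily. Its submodular guarantee contains a term proportional to $n\log\epsilon$, with $\epsilon$ a small instance-dependent constant, so it does not bound the ratio of the two losses. Other relative guarantees involve the smallest singular value [5] or the curvature [6]. Minimizing an information loss is proposed in [7], without an approximation guarantee for that problem.

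The strongest published guarantees that we know of are additive. The loss can be brought within $n$ of the minimum [8], [9], and within $n\log\frac{k}{k-n-1}$ by exchanges when $k>n+1$ [10], [11]. An additive error of order $n$ is unavoidable at $k=n$ unless P = NP [12]. The problem is equivalent to maximum-entropy sampling [13], for which additive integrality gaps are also known [14]. None of these error terms decreases with the minimum loss.

We borrow several ideas: maximum-entropy relaxations [15], [16], comparisons between a joint entropy and its marginal entropies [15], [17], the multilinear extension of the determinant [18], and truncated Gaussian rounding [19].

### B. Contributions

The following results hold for the model of Section II-A.

1) For every budget, the loss can be approximated within $2-\delta_0$ in randomized polynomial time (Theorem 1). This improves the additive guarantees whenever the minimum loss is below their error terms. It also passes the gap of 2 of the standard relaxations (Proposition 1).
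2) On instances with $k\ge rn$, the best polynomial-time factor is $1+\Theta(1/r)$ unless P = NP (Theorem 2).
3) At $k=n$, the change of basis in [1] turns an unbounded greedy factor into a constant one. This guarantee does not extend to all larger budgets (Proposition 2).

Section II reformulates the problem, Section III presents the algorithms, and Section IV analyzes them. Section V compares them with existing methods, and Section VI concludes.

*Notations:* Logarithms are natural. The binary entropy is $h$, the relative entropy is $\mathrm{KL}$, and its Bernoulli version is $\mathrm{kl}$. We write $\operatorname{logit}u=\log\frac u{1-u}$. A set subscript selects rows of a rectangular matrix, or a principal submatrix of an $N\times N$ matrix. In matrix products, $e^{\xi}$ means $\operatorname{diag}(e^{\xi_i})$. The constants $c_0,c_1,\dots$ and those in $O(\cdot)$ are absolute. In particular, they do not depend on the small parameter $\delta$.

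## II. Problem Analysis and Statement

### A. Sensor Selection Based on Linear Models

Sensor $i\in\mathcal N=\{1,\dots,N\}$ observes the inner product of an unknown parameter with $\phi_i\in\mathbb R^n$, in independent Gaussian noise of unit variance. The FIM of $S\subseteq\mathcal N$ is $F(S)=\sum_{i\in S}\phi_i\phi_i^{\mathrm T}$. We assume $F(\mathcal N)\succ0$ and $n\le k\le N$. Statements about running time assume rational $\phi_i$.

**Definition 1 (Information Loss).** The volume ratio, the loss and the minimum loss are
$$\rho(S)=\frac{\det F(S)}{\det F(\mathcal N)},\qquad L(S)=-\log\rho(S),\qquad \ell=\min_{|S|=k}L(S).$$

Let $\Psi$ have rows $\psi_i^{\mathrm T}$, where $\psi_i=F(\mathcal N)^{-1/2}\phi_i$, and let $P=\Psi\Psi^{\mathrm T}$. By the Cauchy–Binet formula, $\mu(B)=\det(\Psi_B)^2$ is a distribution on $n$-subsets. For $T=\mathcal N\setminus S$,
$$\rho(S)=\mu\{B\subseteq S\}=\det(I-P)_T,\qquad L(S)\ge\sum_{j\in T}P_{jj}.\tag{1}$$

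### B. Problem Reformulation and Analysis

Call $\nu$ *determinantal* if $\nu(B)=\det(\Theta_B)^2$ for some $\Theta$ with orthonormal columns. Let $R=\Theta\Theta^{\mathrm T}$. The marginals of $\nu$ are $b_i=R_{ii}$, and the covariance of two distinct sensors is $-w_{ij}$, where
$$w_{ij}=R_{ij}^2,\qquad \sum_{j\ne i}w_{ij}=v_i:=b_i(1-b_i).$$
The *tilt* $\nu^\xi(B)\propto\nu(B)\exp(\sum_{i\in B}\xi_i)$ is determinantal, with matrix $e^{\xi/2}\Theta(\Theta^{\mathrm T}e^\xi\Theta)^{-1/2}$. So is $\nu$ conditioned on avoiding a set. Hence the Hessian of $\Lambda(\xi)=\log\det(\Theta^{\mathrm T}e^\xi\Theta)$ is a graph Laplacian at every point. Integrating it gives the first two facts below.

- **(F1)** $\Lambda(\xi+\xi')\le\Lambda(\xi)+\Lambda(\xi')$ if $\xi,\xi'$ have disjoint supports and are both nonnegative or both nonpositive. The reverse holds for disjoint supports and opposite signs, and also for similarly ordered vectors.
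- **(F2)** Raising $\xi_j$ cannot raise the marginal of $i\ne j$.
- **(F3)** If $\nu'$ has marginals $b'$, then $\mathrm{KL}(\nu'\|\nu)\ge\langle\xi,b'\rangle-\Lambda(\xi)$ by Jensen's inequality. By the minimax theorem, the least $\mathrm{KL}(\nu'\|\nu)$ over marginals in $b'+\mathcal C$, for a closed convex cone $\mathcal C$, is the supremum of this bound over the dual cone.

**Lemma 1.** Let $\nu$ be determinantal, and let $\nu'\ll\nu$ have marginals $b'$. If $b'\ge b$ on $A$, and $\xi\ge0$ vanishes on $A$, then
$$\mathrm{KL}(\nu'\|\nu)\ge\langle\xi,b'\rangle-\Lambda(\xi)+\sum_{i\in A}\mathrm{kl}(b_i'\|b_i).$$
The same holds if $b'\le b$ on $A$ and $\xi\le0$ vanishes on $A$. In particular,
$$2\,\mathrm{KL}(\nu'\|\nu)\ge\sum_i\mathrm{kl}(b_i'\|b_i).\tag{2}$$

*Proof:* Apply (F3) to $\xi+\zeta$, with $\zeta$ supported on $A$ and of the same sign as $\xi$. By (F1),
$$\Lambda(\xi+\zeta)\le\Lambda(\xi)+\sum_{i\in A}\log(1-b_i+b_ie^{\zeta_i}).$$
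Now optimize each $\zeta_i$. Adding the two versions with $\xi=0$ gives (2). ∎

**Definition 2 (Fractional Loss).** Let $\kappa(b)$ be the least $\mathrm{KL}(\nu\|\mu)$ among distributions with marginals $b$. A pair $(b,x)$ is *feasible* if $\kappa(b)<\infty$, $b\le x\le1$ and $\sum_ix_i=k$. Its fractional loss is $U(b,x)=\kappa(b)+\sum_iI(b_i,x_i)$, where for scalars
$$I(b,x)=h(b)-x\,h(b/x)=(x-b)\log(x-b)-x\log x-(1-b)\log(1-b).\tag{3}$$

The quantity $I(b,x)$ is the mutual information of two nested events with probabilities $b$ and $x$. Thus $I(b,x)\ge(1-x)\,\mathrm{kl}(0\|b)\ge(1-x)b$.

**Lemma 2.** For $0\le\beta\le1/2$, the problem
$$\mathbf P_{\rm relax}:\quad\min_{(b,x)\text{ feasible}}\ G(b,x):=\kappa(b)+\beta\sum_iI(b_i,x_i)$$
is convex, and its value is at most $\ell$.

*Proof:* If $b$ is in the relative interior of the domain of $\kappa$, then $\kappa(b)$ is attained by a tilt $\nu=\mu^\sigma$. For every $\nu'$ with marginals $b'$,
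$$\mathrm{KL}(\nu'\|\mu)=\kappa(b)+\langle\sigma,b'-b\rangle+\mathrm{KL}(\nu'\|\nu).\tag{4}$$
By (2), $\kappa+\frac12\sum_i h(b_i)$ lies above its tangent planes, so it is convex. The perspective $-x\,h(b/x)$ is also convex.

Let $S$ be optimal with indicator $x^*$. Let $b^*$ be the marginals of $\nu^*=\mu(\cdot\mid B\subseteq S)$. Then $\kappa(b^*)=\ell$ and $I(b_i^*,x_i^*)=0$ for all $i$. ∎

**Lemma 3.** Given a rational feasible pair and $0<\eta<1$, one can find in polynomial time a $k$-set $S$ with
$$L(S)\le\frac{U(b,x)+\log(1/\eta)}{1-\eta}.$$

*Proof:* See Appendix A. ∎

*Remark 1 (Where does the factor two come from?):* Rounding pays for all of $I$, whereas convexity lets us charge only half of it. To do better, we must understand the instances on which both steps are nearly tight.

## III. Algorithm Design: Minimizing the Information Loss

### A. A Reverse Greedy Algorithm

Let $H$ be a set of protected sensors and $E$ a disjoint set of candidates. Let $V(E)$ be the loss of the relaxation in [2], namely the minimum of
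$$-\log\det\Big(\Psi_H^{\mathrm T}\Psi_H+\sum_{i\in E}x_i\psi_i\psi_i^{\mathrm T}\Big)$$
over $x\in[0,1]^E$ with $\sum_i x_i=k-|H|$. For $\alpha>1$, define
$$\Pi(E)=\alpha V(E)-(\alpha-1)L(H\cup E),$$
with $\Pi=\infty$ if $V=\infty$. Since $0\le L(H\cup E)\le V(E)$, we have $V\le\Pi\le\alpha V$. When exactly $k$ sensors remain, $\Pi$ equals their loss.

**Algorithm 1: Reverse Greedy Algorithm.** While $|H\cup E|>k$, delete the $i\in E$ that minimizes $\Pi(E\setminus\{i\})$. Return $H\cup E$.

**Lemma 4.** Let $V(E)<\infty$, $|H\cup E|>k$ and $\bar z=1-1/\alpha$. Suppose that either

(a) $H=\varnothing$ and $n/(k+1)\le\bar z$, or

(b) $P_{ii}e^{V(E)}\le\bar z$ for all $i\in E$.

Then some deletion does not increase $\Pi$.

*Proof:* See Appendix B. ∎

### B. A Cut-Based Algorithm for Every Budget

A sensor with $P_{ii}=0$ is useless. One with $P_{ii}=1$ is indispensable and can be projected out. Apart from trivial instances, we may therefore assume $0<P_{ii}<1$ for all $i$ and $k<N$.

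For $c\in(0,1)^N$, define
$$D(c)=\min_{(b',x')\text{ feasible}}\ U(b',x')+\sum_i\mathrm{kl}(b_i'\|c_i).\tag{5}$$
This program is convex, because $h(b_i')+\mathrm{kl}(b_i'\|c_i)$ is affine in $b_i'$. For $M\subseteq\mathcal N$, define
$$q_P(\xi)=\sum_{i<j\text{ in }M}P_{ij}^2(\xi_i-\xi_j)^2-\sum_{i\in M}\xi_i^2\sum_{j\ne i}P_{ij}^2 .$$
The absolute constants $\Gamma,t,\delta,C$ below are fixed, in this order, in the proof of Theorem 1.

**Algorithm 2: Cut-Based Algorithm.**

1. Solve $\mathbf P_{\rm relax}$ with $\beta=\frac12-\delta$. Start a list with its solution $b$.
2. Sort the sensors by increasing $b_i$. For every prefix $M$:
   - Find the covariance, with diagonal at most 1, that maximizes $\mathbb E\,q_P(g)$ for a centered Gaussian $g\in\mathbb R^M$. This is a semidefinite program.
   - Draw $g$. Let $\xi$ be $g/\Gamma$ clipped to $[-1,1]$ on $M$, and zero elsewhere.
   - Add to the list the two vectors $c^\pm$ with $\operatorname{logit}c_i^\pm=\operatorname{logit}b_i\pm t\xi_i$.
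3. For each listed $c$, solve (5) and round the solution by Lemma 3 with $\eta=\delta/8$.
4. Let $E=\{i:P_{ii}\le e^{-2C}/3\}$. For every way of discarding at most $3Ce^{2C}$ sensors outside $E$ that is compatible with the budget, protect the remaining sensors outside $E$ and run Algorithm 1 with $\alpha=3/2$.
5. Return the best set found.

## IV. Theoretical Performance Analysis

### A. Effectiveness of the Cut: A Toy Example

Let the sensors form two orthonormal bases of $\mathbb R^n$, and let $k=n$. Either basis is optimal, with $\ell=n\log2$. The relaxation returns $b_i=x_i=1/2$, for which $U=2\ell$. However, the graph with weights $P_{ij}^2$ is bipartite, and its sides are the two bases. A cut therefore reveals what the relaxation misses. We next show that a similar structure is present whenever convex programming fails to beat 2.

### B. Near-Optimal Results for Every Budget

Let $(b,x)$ solve $\mathbf P_{\rm relax}$ with $\beta=\frac12-\delta$, and let $\nu$ attain $\kappa(b)$. The objective is $2\delta\kappa$ plus a convex function. If $\nu$ missed a set in the support of $\mu$, mixing in an amount $s$ of $\mu$ would gain order $s\log(1/s)$ and cost order $s$. Hence $\nu=\mu^\sigma$ is a tilt, and $0<b_i<1$. From now on, $R,w,v,\Lambda$ refer to this $\nu$.

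Since $\partial_xI=\log(1-b/x)$, there is a level $\theta\in(0,1]$ such that
$$x_i=\min\{1,b_i/\theta\},\qquad\theta_i:=b_i/x_i=\max\{\theta,b_i\}.$$
Fix any set $M$ with
$$b_i\le2\theta-1\quad(i\in M),\qquad b_i\ge2\theta-1-1/N\quad(i\notin M).\tag{6}$$
Write $v(A)=\sum_{i\in A}v_i$, and let $w(A,A')$ be the total weight between disjoint sets. On $M$ we have $1-x_i\ge(1-b_i)/2$, so $I(b_i,x_i)\ge v_i/2$. For small $\delta$, Lemma 2 then gives
$$v(M)\le5\ell,\qquad U(b,x)\le\ell/\beta\le(2+O(\delta))\ell.\tag{7}$$

**Lemma 5.** There is $c_0>0$ such that the following holds for all small $\delta$. If $\ell\ge1/\delta$ and $D(b)>(2-\delta)\ell$, then $\kappa(b)=O(\delta\ell)$, and some $J\subseteq M$ satisfies
$$v(J)\ge c_0\ell,\qquad w(J,M\setminus J)\ge v(J)-O(\delta\ell).$$

*Proof:* See Appendix C. ∎

Let $q_R$ be defined as $q_P$, with $R$ in place of $P$.

**Lemma 6.** For $\xi\in[-1,1]^M$ and small $t>0$, the vectors $c^\pm$ of Algorithm 2 satisfy
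$$\min_\pm D(c^\pm)\le U(b,x)-\tfrac12t^2\big(q_R(\xi)-O(\sqrt t\,\ell)\big).$$

*Proof:* See Appendix D. ∎

**Theorem 1.** There is an absolute $\delta_0>0$ with the following property. For rational measurement vectors with $F(\mathcal N)\succ0$ and any $n\le k\le N$, Algorithm 2 runs in polynomial time. With probability at least an absolute positive constant, it returns a $k$-set $S$ with
$$L(S)\le(2-\delta_0)\,\ell.$$
Repetition makes the failure probability exponentially small.

*Proof:* *Small loss.* Suppose $\ell\le C$. By (1), an optimal set discards at most $3Ce^{2C}$ sensors outside $E$, so one guess in step 4 has $V(E)\le\ell$. For this guess, Lemma 4(b) applies at every deletion, because inductively $V\le\Pi\le3\ell/2$. The output has loss at most $3\ell/2$.

*Large loss.* Suppose $\ell>C\ge1/\delta$. It suffices to show that, with constant probability, the list contains some $c$ with $D(c)\le(2-\delta)\ell$. For large $C$, Lemma 3 then gives the theorem with $\delta_0=\delta/2$. We may assume $D(b)>(2-\delta)\ell$, so that Lemma 5 applies.

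Take a prefix $M$ satisfying (6), and let $r=c_0/5$. The vector equal to $1$ on $J$ and $-r$ on $M\setminus J$ has
$$q_R\ge(1+r)^2w(J,M\setminus J)-v(J)-r^2v(M)\ge\big(c_0^2/5-O(\delta)\big)\ell.\tag{8}$$

Next we compare $R$ with $P$. Corresponding minors of $\Psi$ and $\Theta$ have equal signs. Thus, by Jensen's inequality,
$$\det(\Psi^{\mathrm T}\Theta)=\sum_B\sqrt{\mu(B)\nu(B)}\ge e^{-\kappa(b)/2}.$$
It follows that
$$\|P-R\|_F^2=2\big(n-\|\Psi^{\mathrm T}\Theta\|_F^2\big)\le2\kappa(b)=O(\delta\ell).$$
By Cauchy–Schwarz and (7), $\sum_{i\in M}\sum_{j\ne i}|P_{ij}^2-R_{ij}^2|=O(\sqrt\delta\,\ell)$. Therefore $|q_P-q_R|=O(\sqrt\delta\,\ell)$ on $[-1,1]^M$, and the absolute values of the coefficients of $q_P$ sum to $O(\ell)$.

By (8), the semidefinite program has value at least $c_0^2\ell/6$ for small $\delta$. Clipping at $\pm\Gamma$ changes each $\mathbb E\,g_ig_j$ by an amount that tends to zero uniformly as $\Gamma\to\infty$. For a suitable absolute $\Gamma$, we obtain
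$$\mathbb E\,q_P(\xi)\ge\frac{c_0^2\ell}{7\Gamma^2}=:3c_1\ell.$$
Since $q_P(\xi)=O(\ell)$ always, we have $q_P(\xi)\ge2c_1\ell$ with constant probability. In that event $q_R(\xi)\ge c_1\ell$.

Choose $t$ so that Lemma 6 gains at least $c_1t^2\ell/4$. By (7),
$$\min_\pm D(c^\pm)\le\big(2+O(\delta)-c_1t^2/4\big)\ell,$$
which is at most $(2-\delta)\ell$ once $\delta$ is small.

*Precision.* The domain of $\kappa$ is the base polytope of a linear matroid. On it, $\kappa$ can be evaluated to any prescribed accuracy in polynomial time [16], since the generating polynomial of $\mu$ is a determinant. All our convex programs can thus be solved to prescribed additive accuracy by the ellipsoid method [20].

By (2), (4) and Pinsker's inequality, $G$ is strongly convex in $b$. So $b$ can be computed within $N^{-2}/2$ in each coordinate, and then some prefix satisfies (6). Clip the computed $b$ to $[1/N,1-1/N]$ before forming the list. Each exact $c_i$ and $1-c_i$ is then at most $1+O(1/N)$ times its computed value, so $D(c)$ increases by $O(1)$. This and the other $O(1)$ errors are absorbed by increasing $C$. Errors in Algorithm 1 are handled as in the proof of Theorem 2. ∎

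**Corollary 1.** For a determinantal point process $\Pr(A)=\det K_A/\det(I+K)$ with rational $K\succeq0$, a set with $\Pr(A)\ge(\max_{A'}\Pr(A'))^{2-\delta_0}$ can be found in randomized polynomial time.

*Proof:* Use the rows of $K$ and of $I$ as sensors, with $k=n$. The volume ratios are $\det(K_{A,A'})^2/\det(I+K^2)$ with $|A|=|A'|$, and $\det(K_{A,A'})^2\le\det K_A\det K_{A'}$. Apply Theorem 1 and keep the better of $A$ and $A'$. This proves the claim with normalizer $\det(I+K^2)^{1/2}$, and hence with the larger normalizer $\det(I+K)$. ∎

### C. Near-Optimal Results for Large Budgets

**Theorem 2.** Assume rational measurement vectors with $F(\mathcal N)\succ0$.

(a) For $n\le k\le N$, Algorithm 1 with $H=\varnothing$, $E=\mathcal N$ and $\alpha=\frac{k+1}{k+1-n}$ returns $L(S)\le\alpha\ell$ in deterministic polynomial time.

(b) Unless P = NP, there is an absolute $c_2>0$ such that, for every integer $r\ge1$, no deterministic polynomial-time algorithm attains the factor $1+c_2/r$ on instances with $k\ge rn$.

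*Proof:* (a) Initially $\Pi\le\alpha\ell$, and Lemma 4(a) applies at every step. The numbers $\rho(S)^{k+1-n}$ and $e^{-(k+1)\ell}$ are rationals of polynomial length. Computing $\Pi$ to polynomially many bits therefore preserves the exact inequality.

(b) Take a cubic graph, and index the coordinates by its $n$ edges. At a vertex with edges $a,b,c$, place the vertex sensor $e_a+e_b+e_c$ and the auxiliary sensors
$$4e_a-e_b/4,\qquad4e_b-e_c/4,\qquad4e_c-e_a/4.$$
Add $r$ auxiliary copies of $4e_a$ for each edge $a$. The off-diagonal terms cancel, so $F(\mathcal N)=(16r+34+\frac18)I$. Put $u=1/(16r+31+\frac18)$. Let $k=N-m$, with $m$ at most the number of vertices. Then $k\ge rn$.

Discarding an independent set of $m$ vertices loses $m\log(1+3u)$. Now suppose we discard $s$ auxiliary sensors and $m-s$ vertices, which span $s'$ edges and have adjacency matrix $A$. By (1) and Fischer's inequality, the loss exceeds $m\log(1+3u)$ by at least
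$$13us-\log\det(I-uA)\ge\tfrac23u^2(s+s').$$
Here we used $\operatorname{tr}A=0$ and $-\log(1-z)\ge z+z^2/3$ for $|z|\le1/2$.

If an independent $m$-set exists, a $(1+c_2/r)$-approximation must have $s+s'\le216c_2m$. It thus yields an independent set of size at least $(1-216c_2)m$. Trying all $m$ contradicts, for small $c_2$, the APX-hardness of maximum independent set in cubic graphs [21]. ∎

## V. Comparisons and Discussions

### A. Comparison to Convex Relaxations

**Proposition 1.** For $N=2n$ and $k=n$, each of the following lower bounds on $\ell$ is at most $n\log2$: $\mathbf P_{\rm relax}$, the relaxation of [2], the factorization bound [8], and the linx bound [22] with any scalar scaling. Yet there are such instances with $\ell\ge(2-o(1))\,n\log2$ as $n\to\infty$.

*Proof:* In $\mathbf P_{\rm relax}$, take $b_i=x_i=P_{ii}$. In the others, take all weights equal to $1/2$. The second and third objectives then equal $\log\det(I_n/2)$. The linx objective with scaling $\gamma$ is
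$$\tfrac12\log\det\frac{\gamma P+I}2-\tfrac n2\log\gamma\ge-n\log2.$$

For standard Gaussian measurement vectors, $\Psi$ is independent of $F(\mathcal N)$. For each positive integer $s$, the Wishart moments give
$$\mathbb E\,\rho(S)^s=\prod_{j=0}^{s-1}\binom{n+2j}{n}\Big/\binom{2n+2j}{n}\le n^{O(s^2)}4^{-ns}.$$
Sum over the at most $4^n$ sets $S$, and let $n$ and then $s$ grow. ∎

### B. Comparison to Forward Greedy Algorithms

In its first $n$ steps, `Ratio` [1] picks the $\psi_i$ farthest from the span of its previous picks. Without the change of basis, the same rule is applied to the $\phi_i$, as in [4].

**Proposition 2.**

(a) At $k=n$, `Ratio` satisfies $L(S)\le8.2\,\ell$.

(b) Without the change of basis, the factor at $k=n$ can be $\Omega(n\log n)$.

(c) At $k=2n-1$, the factor of `Ratio` can be $\Omega(n)$.

*Proof:* See Appendix E. ∎

## VI. Conclusion

For scalar linear sensors with independent Gaussian noise, the information loss can be approximated within a factor strictly below 2 at every budget. For large budgets, the best factor is $1+\Theta(n/k)$ unless P = NP. The improvement over 2 rests on a structural fact: when convex programming is nearly a factor 2 off, the squared correlations of the whitened sensors contain a large cut. We have not optimized $\delta_0$, and step 4 of Algorithm 2 has a very large constant exponent. The exact threshold remains open, as does a practical algorithm with factor below 2 near $k=n$.

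## Appendix A: Proof of Lemma 3

Let $X=\operatorname{diag}(x)$, $Y=I-X$ and $m=N-k\ge1$. Keep each sensor independently with probability $x_i$, and put $a_j=\mathbb E[\rho(S);\,|S|=N-j]$. By (1),
$$a(\gamma):=\sum_ja_j\gamma^j=\det\big(X+\gamma Y^{1/2}(I-P)Y^{1/2}\big).$$
This is also the sum of $\mu(B)\Pr(S)\gamma^{N-|S|}$ over pairs $B\subseteq S$.

Apply Jensen's inequality to this sum with the following distribution on pairs. Draw $B$ from a minimizer in $\kappa(b)$, and discard each $i\notin B$ independently with probability $(1-x_i)/(1-b_i)$. Since $I(b,x)=h(x)-(1-b)h(\frac{1-x}{1-b})$, we get
$$a(\gamma)\ge\gamma^me^{-U(b,x)}\qquad(\gamma>0).$$
In particular, the tails $A_j=\sum_{i\ge j}a_i$ satisfy $A_m>0$.

Both matrices in the determinant are positive semidefinite, so $a$ has only real roots. Its coefficients, and hence its tails, are log-concave. With $r=A_{m-1}/A_m$, this gives $A_j\le A_mr^{m-j}$ for all $j$. Taking $\gamma=r^{1-\eta}$ and using $A_0\le1$,
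$$e^{-U}\le\sum_{j:\,a_j>0}a_j(A_m/A_j)^{1-\eta}\le A_m^{1-\eta}\int_0^1u^{\eta-1}du=A_m^{1-\eta}/\eta.$$

Finally, $A_m=\mathbb E[\rho(S);\,|S|\le k]$ is affine in each $x_i$, and it can be computed from $\det(X+\gamma Y(I-P))$. Set the $x_i$ to 0 or 1 in turn without decreasing it. Then pad the resulting set to size $k$. ∎

## Appendix B: Proof of Lemma 4

Let $x$ attain $V(E)$, with matrix $A\preceq I$, and put $\tau_j=\psi_j^{\mathrm T}A^{-1}\psi_j$. Let $i$ minimize $x_i$ over $E$. If $x_i=0$, deleting $i$ preserves $V$ and does not decrease $L$.

Otherwise all weights are positive. By optimality, every $j$ with $x_j<1$ has $\tau_j=\tau:=\min_{l\in E}\tau_l$. Put $z=x_i\tau$. In case (a), $\sum_j x_j\tau_j=n$ gives $\tau\le n/k$, while $x_i\le k/(k+1)$. In case (b), $A\succeq e^{-V(E)}I$. In both cases $z\le\bar z$.

Removing the weight $x_i$ multiplies $\det A$ by $1-z$. We have
$$\sum_{j\ne i}(1-x_j)=|H\cup E|-1-k+x_i\ge x_i,$$
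so this weight can be spread over the other sensors with $x_j<1$. Since $\det(I+Z)\ge1+\operatorname{tr}Z$ for $Z\succeq0$, doing so multiplies the determinant by at least $1+z$. Hence $V$ rises by at most $-\log(1-z^2)$.

Let $A'=\Psi_{H\cup E}^{\mathrm T}\Psi_{H\cup E}$. Then $A\succeq x_iA'$, so $\psi_i^{\mathrm T}A'^{-1}\psi_i\ge z$. Hence $L$ rises by at least $-\log(1-z)$.

The change in $\Pi$ is thus at most $-\alpha\log(1+z)-\log(1-z)$. This is nonpositive, because $\alpha\ge1/(1-z)$ and
$$-(1-z)\log(1-z)\le z-z^2/2\le\log(1+z).\qquad∎$$

## Appendix C: Proof of Lemma 5

Let $S,x^*,\nu^*,b^*$ be as in Lemma 2, and let $T=\mathcal N\setminus S$. Write
$$d=\mathrm{KL}(\nu^*\|\nu),\qquad K=\sum_i\mathrm{kl}(b_i^*\|b_i),\qquad a=\sum_{j\in T}b_j.$$
Let $K_T$ and $K_+$ be the parts of $K$ from $T$ and from $\{i:b_i^*>b_i\}$, respectively.

For $u,u'\in[0,1]$ we will use
$$|u-u'|\le\tfrac14u(1-u)+10\,\mathrm{kl}(u\|u').\tag{9}$$
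Indeed, $\mathrm{kl}(u\|u')$ is the integral of $|u-s|/(s(1-s))$ between $u$ and $u'$. It is therefore at least $(u-u')^2/(2u(1-u)+2|u-u'|)$, which implies (9).

*Step 1: Near equality.* We have $U(b,x)\ge D(b)>(2-\delta)\ell$, so $\beta U(b,x)\ge(1-3\delta)\ell$. Since $G=\beta U+(1-\beta)\kappa\le\ell$, it follows that $\kappa(b)=O(\delta\ell)$ and $\ell-G(b,x)\le3\delta\ell$.

By optimality of $(b,x)$, the Bregman divergence of $G$ from $(b,x)$ to $(b^*,x^*)$ is at most $\ell-G(b,x)$. By (3) and (4), this reads
$$\Big(d-\frac K2\Big)+\delta K+\beta\sum_{i\in S}\mathrm{kl}(b_i^*\|\theta_i)\le3\delta\ell.\tag{10}$$
When $k=n$, we have $x=b$ on the whole feasible set and the last sum is zero. All three terms in (10) are nonnegative, so $K\le3\ell$.

If $i\in S$ and $b_i^*\le b_i$, then $\mathrm{kl}(b_i^*\|b_i)\le\mathrm{kl}(b_i^*\|\theta_i)$. Hence $2d-K_T-K_+=O(\delta\ell)$. Lemma 1 gives $d\ge K_T$ and $d\ge K_+$, so
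$$d-K_T=O(\delta\ell),\qquad d-K_+=O(\delta\ell).\tag{11}$$

Let $\tilde\nu$ be $\nu$ conditioned on avoiding $T$, and let $\tilde b$ be its marginals. Then
$$d=-\log\det(I-R)_T+\mathrm{KL}(\nu^*\|\tilde\nu).$$
The function $-\log\det$ is 1-strongly convex on $\{0\prec Z\preceq I\}$. Comparing $(I-R)_T$ with its diagonal shows that the first term is at least $K_T+\sum_{i<j\text{ in }T}w_{ij}$. By (11) and (2),
$$\sum_{i<j\text{ in }T}w_{ij}=O(\delta\ell),\qquad\sum_{i\in S}\mathrm{kl}(b_i^*\|\tilde b_i)=O(\delta\ell).\tag{12}$$
Moreover, $(I-\Theta_T^{\mathrm T}\Theta_T)^{-1}\succeq I+\Theta_T^{\mathrm T}\Theta_T$. Therefore
$$\tilde b_i-b_i\ge w(\{i\},T)\ge0\quad(i\in S),\qquad\sum_{i\in S}(\tilde b_i-b_i)=a.\tag{13}$$

*Step 2: Almost all weight from $T$ goes to $M\cap S$.* Put $\zeta_i=(\operatorname{logit}b_i^*-\operatorname{logit}b_i)_+$, which vanishes on $T$. Infinite entries are handled by truncating and passing to the limit. Since $\nu^*$ avoids $T$, Jensen's inequality, (F1) and (1) give
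$$d\ge\langle\zeta,b^*\rangle-\Lambda(\zeta)-\log\nu^\zeta\{B\cap T=\varnothing\}\ge K_++\sum_{j\in T}\nu^\zeta\{j\in B\}.$$
By (11), the marginals of $\nu^\zeta$ on $T$ sum to $O(\delta\ell)$.

Replace $\zeta$ by $(\zeta-\log2)_+$. This shrinks $\Theta^{\mathrm T}e^\zeta\Theta$ by at most a factor 2, so the marginals on $T$ at most double. By (F2), the new marginal of each $i\in S$ is at most
$$u_i:=\max\{b_i,\ b_i^*/(2-b_i^*)\}.$$
All marginal vectors sum to $n$. Hence $\sum_{i\in S}(\tilde b_i-u_i)\le O(\delta\ell)$.

If $u_i>b_i$, then
$$b_i^*-u_i\ge\tfrac12b_i^*(1-b_i^*).\tag{14}$$
By (9), (13) and (14), $u_i-\tilde b_i\le10\,\mathrm{kl}(b_i^*\|\tilde b_i)$ for every $i\in S$. Consequently, the errors
$$\varepsilon_i=|\tilde b_i-u_i|+\mathrm{kl}(b_i^*\|\tilde b_i)+\mathrm{kl}(b_i^*\|\theta_i)$$
sum to $O(\delta\ell)$ over $S$.

If $u_i=b_i$, then $\tilde b_i-b_i\le\varepsilon_i$. If $u_i>b_i$, then (9) and (14) give $b_i^*(1-b_i^*)=O(\varepsilon_i)$. Applying (9) again in this case,
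$$\theta_i(1-\theta_i)=O(\varepsilon_i),\qquad|\tilde b_i-\theta_i|=O(\varepsilon_i).\tag{15}$$

By (6), every $i\notin M$ has $1-b_i\le2(1-\theta_i)+1/N$. For $i\in S\setminus M$ with $u_i>b_i$, this and (15) give $v_i\le O(\varepsilon_i)+1/N$. For the other $i\in S\setminus M$, (13) gives $w(\{i\},T)\le\varepsilon_i$. Since $\delta\ell\ge1$,
$$w(T,S\setminus M)=O(\delta\ell).\tag{16}$$

Also, $(1-\theta)(\theta_i-b_i)\le\theta_i(1-\theta_i)$, because $\theta_i=b_i$ unless $\theta_i=\theta$. Summing the two cases above over $S$ and using (13) gives $(1-\theta)a=O(\delta\ell)$. Therefore
$$v(T\setminus M)\le2(1-\theta)a+1=O(\delta\ell).\tag{17}$$

Take $J=T\cap M$. Then (12) and (16) give the required bound on $w(J,M\setminus J)$. By (17), it remains to bound $v(T)$ from below.

*Step 3: We show that $D(b)\le\ell+O(\Delta)$, where $\Delta=a+\delta\ell$.* Define
$$A=\{i\in S:x_i<1,\ b_i^*>2b_i\},\qquad H=\{j\in T:b_j>1/2\}.$$
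Clearly $|H|\le2a$. On $A$, (9) gives $b_i^*\le4(\tilde b_i-b_i)+40\varepsilon_i$ and $\theta\le2b_i^*+10\varepsilon_i$. Thus
$$|H|+\sum_{i\in A}(b_i^*+\theta)=O(\Delta).\tag{18}$$

The terms of $K$ outside $A\cup H$ also sum to $O(\Delta)$, by the following three cases.

- For $j\in T\setminus H$, the term is at most $2b_j$.
- For $i\in S$ with $x_i=1$ or $b_i^*\le b_i$, it is at most $\varepsilon_i$.
- Otherwise $0<s:=b_i^*-b_i\le b_i$, and the term is at most $\min\{2s,s^2/v_i\}$. Either $s\le2(\tilde b_i-b_i)$, or $\mathrm{kl}(b_i^*\|\tilde b_i)\ge s^2/(16v_i)$. So the term is at most $4(\tilde b_i-b_i)+16\varepsilon_i$.

Let $\xi=\xi_+-\xi_-$ be nonpositive on $A$, nonnegative on $H$, and arbitrary elsewhere. By (F1), $\Lambda(\xi)\ge\Lambda(\xi_+)+\Lambda(-\xi_-)$. Apply Lemma 1 to $(A,\xi_+)$ and to $(H,-\xi_-)$, and add. Using (10),
$$\langle\xi,b^*\rangle-\Lambda(\xi)\le2d-\sum_{i\in A\cup H}\mathrm{kl}(b_i^*\|b_i)=O(\Delta).$$
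By (F3), there is a distribution $\nu'$ with $\mathrm{KL}(\nu'\|\nu)=O(\Delta)$ whose marginals satisfy $b'\le b^*$ on $A$, $b'\ge b^*$ on $H$, and $b'=b^*$ elsewhere.

Put $y=b^*-b'$ and $x'=x^*-y$. The pair $(b',x')$ is feasible. By (3), $I(b_i',x_i')$ is at most $b_i^*$ on $A$, at most $\log2$ on $H$, and zero elsewhere. By (18) and (2),
$$\sum_iI(b_i',x_i')+\sum_i\mathrm{kl}(b_i'\|b_i)=O(\Delta).\tag{19}$$

The direction $(y,y)$ is feasible at $(b,x)$. Indeed, $b$ is in the relative interior, $x-b$ is unchanged, and $y_i>0$ only where $x_i<1$. Optimality and (3) give
$$-\langle\sigma,y\rangle\le\beta\sum_iy_i\log\frac{1-b_i}{x_i}\le\frac12\sum_{i\in A}b_i^*\log\frac\theta{b_i}+\frac12\sum_{j\in H}\mathrm{kl}(0\|b_j).$$
We have $b_i^*\log(\theta/b_i)\le\mathrm{kl}(b_i^*\|b_i)+\theta$. By (18), the right side is at most $K/2+O(\Delta)\le d+O(\Delta)$.

Subtracting (4) for $\nu^*$ from (4) for $\nu'$ now gives
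$$\kappa(b')\le\ell-d+\mathrm{KL}(\nu'\|\nu)-\langle\sigma,y\rangle\le\ell+O(\Delta).$$
With (19), this proves the claim of Step 3.

*Step 4: Conclusion.* Since $D(b)>(2-\delta)\ell$, Step 3 forces $a\ge c_3\ell$ for small $\delta$. Put $\lambda=e^{-6/c_3}$. As $K_T\le3\ell$, at most $c_3\ell/2$ sensors in $T$ have $1-b_j<\lambda$. Hence $v(T)\ge\lambda c_3\ell/2$. By (17), $c_0=\lambda c_3/4$ works for small $\delta$. ∎

## Appendix D: Proof of Lemma 6

We first bound $\Lambda_0(\zeta)=\Lambda(\zeta)-\langle\zeta,b\rangle$ from below. The variance of $\sum_{i\in B}\zeta_i$ under $\nu^{r\zeta}$ equals
$$\min_Z\big\|e^{r\zeta/2}(\operatorname{diag}(\zeta)\Theta-\Theta Z)(\Theta^{\mathrm T}e^{r\zeta}\Theta)^{-1/2}\big\|_F^2 .$$
For $\zeta\in[0,s]^N$ and $0\le r\le1$, this is at least $e^{-s}$ times its value at $r=0$. For such $\zeta$, therefore,
$$\Lambda_0(\zeta)\ge\tfrac12e^{-s}\sum_{i<j}w_{ij}(\zeta_i-\zeta_j)^2.$$

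For general $\zeta$, cut the real line into cells of length $s$ with a uniformly random offset. Up to an additive constant, which does not affect $\Lambda_0$, the vector $\zeta$ is the sum of its truncations to these cells. After shifting, each truncation lies in $[0,s]^N$, and all are similarly ordered. Applying (F1) and averaging over the offset gives
$$\Lambda_0(\zeta)\ge e^{-s}\sum_{i<j}w_{ij}\,f(|\zeta_i-\zeta_j|),\qquad f(u)=\frac12\int_0^u\!\!\int_0^u\Big(1-\frac{|r-r'|}s\Big)_+dr\,dr'.\tag{20}$$
The function $f$ is convex, and $f(u)=u^2/2-u^3/(6s)$ for $u\le s$.

Take $s=\sqrt t$. For $0\le\varphi\le2t$, the maximizer of $\varphi u-e^{-s}f(u)$ over $u\ge0$ is $O(t)$. The maximum is thus at most $(1+O(\sqrt t))\varphi^2/2$.

Define
$$y_i=t\sum_{j\in M}w_{ij}(\xi_i-\xi_j)\quad(i\in M),\qquad\mathcal E=\sum_{i<j\text{ in }M}w_{ij}(\xi_i-\xi_j)^2,$$
with $y=0$ outside $M$. By (7), $\mathcal E\le2v(M)\le10\ell$. We have
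$$\langle\zeta,y\rangle=\sum_{i<j\text{ in }M}w_{ij}\,t(\xi_i-\xi_j)(\zeta_i-\zeta_j).$$
Maximize edge by edge in (20). By (F3), there are distributions $\nu^\pm$ with marginals $b\pm y$ and
$$\mathrm{KL}(\nu^\pm\|\nu)\le(1+O(\sqrt t))\,t^2\mathcal E/2.\tag{21}$$

Set $x^\pm=x\pm y/\theta$. On $M$,
$$|y_i|/\theta\le2tx_i(1-b_i)\le4t(1-x_i).$$
Also $\sum_iy_i=0$. Hence $(b\pm y,x^\pm)$ is feasible, and the ratios $\theta_i$ are unchanged.

The variance of a Bernoulli variable changes by at most a factor $e^t$ under a tilt of size at most $t$. Therefore
$$h(b_i\pm y_i)+\mathrm{kl}(b_i\pm y_i\|c_i^\pm)\le h(b_i)\mp y_i\operatorname{logit}b_i-t\xi_iy_i+\tfrac12e^tt^2v_i\xi_i^2.$$
Insert the two pairs into (5), use (4) and (21), and average over the sign. All terms odd in the sign cancel. Since $\langle\xi,y\rangle=t\mathcal E$,
$$\frac{D(c^+)+D(c^-)}2\le U(b,x)-\frac{t^2}2\Big(\mathcal E-\sum_{i\in M}v_i\xi_i^2-O(\sqrt t\,\ell)\Big).$$
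The first two terms in the parentheses are $q_R(\xi)$. ∎

## Appendix E: Proof of Proposition 2

(a) Let $d_1\ge\dots\ge d_n$ be the squared distances of the successive picks, so that $L(S)=\sum_t\log(1/d_t)$. Let $S^*$ be optimal, and call a pick outside $S^*$ *foreign*. Let $Z_t$ be the compression of $\Psi_{S^*}^{\mathrm T}\Psi_{S^*}$ to the orthogonal complement of the first $t$ picks.

By Fischer's inequality, $-\log\det Z_t$ never increases. At a foreign pick it falls by at least $-\log(1-d_t)$, since $\Psi^{\mathrm T}\Psi=I$.

Let $t_0$ count the steps with $d_t\ge1/2$, and let $s$ count the foreign ones among them. Let $A$ be the sum of $-\log(1-d_t)$ over these $s$ steps, and put $\lambda=-\log\det Z_{t_0}$. Then
$$A+\lambda\le\ell,\qquad s\log2\le A.$$

*Early steps.* For $j\ge1$, let class $j$ contain the steps with $2^{-j-1}<1-d_t\le2^{-j}$. Steps with $d_t=1$ cost nothing. For a nonempty class, let $m_j$ be the number of sensors of $S^*$ picked in it, and $s_j$ the number of foreign picks before it.

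Let $C_j$ be the Gram matrix of these $m_j$ sensors after projecting out the earlier picks from $S^*$. Projecting out the $s_j$ foreign picks as well lowers the trace by at most $s_j$. It leaves every diagonal entry below $1-2^{-j-1}$. Hence
$$-\log\det C_j\ge\operatorname{tr}(I-C_j)\ge2^{-j-1}m_j-s_j.$$
The left sides sum to at most $\ell$. A foreign pick of class $i$ precedes at most $i-1$ classes, so $\sum_j s_j\le A/\log2-s$.

A step of class $j$ costs at most $2^{-j+1}\log2$, and an early foreign step costs at most $\log2$. The early steps thus cost at most
$$4\ell\log2+4A-3s\log2.$$

*Late steps.* Let $r=n-t_0$. At most $r+s$ sensors of $S^*$ remain unpicked, so $\operatorname{tr}Z_t\le(r+s)d_{t+1}$ for $t_0\le t<n$. If $r>0$, then $r-\lambda\le\operatorname{tr}Z_{t_0}\le(r+s)/2$. Hence $r\le s+2\lambda$.

Let $z_1\le\dots\le z_r$ be the eigenvalues of $Z_{t_0}$. With $j$ dimensions left, interlacing gives $\operatorname{tr}Z_t\ge(j/2)z_{\lceil j/2\rceil}$. The late steps therefore cost at most
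$$r\log2+\log\frac{(r+s)^r}{r!}+2\lambda\le(2+\log2)s+(4+2\log2)\lambda.$$
Adding the two bounds gives $L(S)\le(4+6\log2)\ell<8.2\,\ell$ whenever $\ell>0$, and $L(S)=0$ when $\ell=0$.

(b) We adapt the example of [12]. Let $W$ be an $n\times n$ Hadamard matrix. Take the rows of $I$ and of $W/2$, and scale column $j$ by $2^{-j}$. The unwhitened rule picks the rows of $I$ and loses $n\log(1+n/4)$. The other $n$ rows lose $n\log(1+4/n)\le4$.

(c) For $n\ge4$, take $\sqrt{2/3}\,e_i$ for $i<n$, the vector $\sqrt{2/n}\,e_n$, and the rows of
$$n^{-1/2}\,W\operatorname{diag}\big(\sqrt{1/3},\dots,\sqrt{1/3},\sqrt{1-2/n}\big).$$
These $2n$ sensors have $F(\mathcal N)=I$, and the last $n$ have squared norms in $[1/3,1/2]$. `Ratio` picks the first $n$ in order. At $k=2n-1$ it therefore loses at least $\log(3/2)$, whereas $\ell\le-\log(1-2/n)$. ∎
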